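# Negative Thresholds: A Short Proof of Instance-Optimal Online Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SMART policy of Banerjee, Bhatt and Yu follows the leader until the leader's regret passes a random threshold, and then starts a worst-case algorithm. On every loss sequence, its expected regret is at most $1$ plus $e/(e-1)$ times the smaller of the follow-the-leader regret and the worst-case bound. We reprove this theorem, for the same policy and with the same constants, without differentiating or evaluating an integral. The idea is to let the threshold be negative in the analysis. Memorylessness of the exponential law then gives a ratio of exactly $1$, and it also shows that the negative thresholds cost nothing on average. They have probability $1/e$, so discarding them multiplies the cost by $e/(e-1)$. We also give a short proof of the accompanying lower bound of $1.43$ by the reflection principle.

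## 1 Introduction

This note explains why an online learner can compete, on every input, with both an optimistic and a pessimistic policy. The question already arises for bits.

**Example 1 (Binary Prediction).** Bits $y_1,\dots,y_n$ arrive one at a time. Before each bit the learner picks $a_t\in[0,1]$, and then loses $|a_t-y_t|$. Its regret is its total loss minus that of the best constant prediction.

*Follow the leader* (FTL) predicts the majority bit so far, and plays $1/2$ at a tie. Its regret is $1/2$ on $111\cdots$, but about $n/4$ on $0101\cdots$. The minimax policy of Cover [4] has the same regret $f_n\sim\sqrt{n/(2\pi)}$ on every sequence. Banerjee, Bhatt and Yu [1] ask for one policy that is always comparable to the better of the two.

**Definition 1 (Instance Optimality [1]).** A binary predictor ALG has *competitive ratio* $\gamma_n$ if, for every $y^n\in\{0,1\}^n$,
$$\mathrm{Reg}(\mathsf{ALG},y^n)\le\gamma_n\min\{\mathrm{Reg}(\mathsf{FTL},y^n),\,f_n\}.$$

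### 1.1 Our Contributions

We work in the general setting of [1]. A sequence of losses $\ell_1,\dots,\ell_n:\mathcal A\to[0,1]$ is fixed in advance. In round $t$ a policy chooses $a_t\in\mathcal A$ and then sees $\ell_t$. A mixed action is charged its expected loss. Write
$$L_t=\sum_{i\le t}\ell_i,\qquad M_t=\min_{a\in\mathcal A}L_t(a),\qquad \mathrm{Reg}(\mathsf{ALG},\ell^n)=\sum_{t\le n}\ell_t(a_t)-M_n .$$
In round $t$, FTL plays a minimizer $a^*_{t-1}$ of $L_{t-1}$. As in [1], minimizers are assumed to exist, and ties may be broken arbitrarily.

We are also given a policy $\mathsf{ALG}_{\mathsf{WC}}$ whose regret over any $k$ rounds is at most $g(k)$, where $g$ is nondecreasing. Necessarily $g\ge0$, since no policy has negative regret when one loss function is repeated. Our main contribution is a new proof of the main theorem of [1].

**Theorem (see Theorem 2).** *With a random threshold, SMART satisfies, for every $\ell^n$,*
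$$\mathbb E\,\mathrm{Reg}(\mathsf{SMART},\ell^n)\le\frac e{e-1}\min\{\mathrm{Reg}(\mathsf{FTL},\ell^n),\,g(n)\}+1 .$$

The proof in [1] has two stages. The first bounds the regret by a ski-rental cost. We keep that reduction and prove it from scratch in a few lines. The second writes the competitive ratio as an integral against the threshold's density, differentiates to show that the ratio is constant, and integrates again to find its value.

We replace the second stage with two uses of one fact: *the overshoot of an exponential variable has the same mean at every level.* This also explains the constant, which is the reciprocal of the probability that the extended threshold is nonnegative.

We shorten the proof of the converse in [1] as well.

**Theorem (see Theorem 3).** *For large $n$, no binary predictor has competitive ratio below $1.43$.*

The original proof uses the exact law of the number of ties, Stirling and Taylor estimates, and Riemann sums. One stochastic comparison and the central limit theorem suffice. We do not treat the small-loss extension of [1].

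### 1.2 Related work

The policy, the three theorems below and the reduction to ski rental are due to Banerjee, Bhatt and Yu [1]. Earlier, the FlipFlop algorithm of de Rooij, van Erven, Grünwald and Koolen [5] came within a constant factor of both the FTL regret and a worst-case bound for prediction with experts. The increments in our Lemma 1 are their mixability gaps for FTL, and are related to the be-the-leader argument of Kalai and Vempala [8].

The ratio $e/(e-1)$ for ski rental, and the threshold law that attains it, go back to Karlin, Manasse, McGeoch and Owicki [9]. The usual proof calculates that this law equalizes the ratio over all horizons; see, for example, [6, Section 2]. There is also a primal–dual proof [3]. More recently, Kesselheim, Molinaro, Patton and Singla [10] recovered the ratio through minimax duality and martingale inequalities.

Memorylessness is familiar on the adversary's side of ski rental, where an exponential horizon gives the matching lower bound through Yao's principle (see [2] for that method). We apply it to the algorithm's threshold, read backwards from the break-even point and continued past zero. We know of no earlier appearance of this argument, although something so elementary may be folklore.

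For the converse, averaging over fair coins comes from [4] and [1]. The random-walk facts that we use are classical [7, Chapter III].

## 2 Instance Optimality: Achievability via Negative Thresholds

Let $\Sigma_t=\mathrm{Reg}(\mathsf{FTL},\ell^t)$, with $\Sigma_0=0$. The learner knows this number at the end of round $t$.

**Lemma 1 (Increments of the FTL regret).** *For every $t\ge1$, we have $0\le\Sigma_t-\Sigma_{t-1}\le1$.*

*Proof.* By definition,
$$\Sigma_t-\Sigma_{t-1}=\ell_t(a^*_{t-1})-(M_t-M_{t-1}).\tag{1}$$
Since $M_{t-1}\le M_t\le L_t(a^*_{t-1})=M_{t-1}+\ell_t(a^*_{t-1})$, the right side lies between $0$ and $\ell_t(a^*_{t-1})\le 1$. ∎

> **Algorithm 1: SMART [1], with threshold $\theta\ge0$.**
> Play FTL up to and including the first round $\tau$ with $\Sigma_\tau>\theta$, or to the end if there is no such round. Run a fresh copy of $\mathsf{ALG}_{\mathsf{WC}}$ on the remaining rounds.

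**Theorem 1 (Deterministic threshold [1]).** *With $\theta=g(n)$, for every $\ell^n$,*
$$\mathrm{Reg}(\mathsf{SMART},\ell^n)\le2\min\{\mathrm{Reg}(\mathsf{FTL},\ell^n),\,g(n)\}+1 .$$

**Theorem 2 (Random threshold [1]).** *With $\theta=g(n)\ln(1+(e-1)U)$ and $U$ uniform on $[0,1]$, for every $\ell^n$,*
$$\mathbb E_\theta\,\mathrm{Reg}(\mathsf{SMART},\ell^n)\le\frac e{e-1}\min\{\mathrm{Reg}(\mathsf{FTL},\ell^n),\,g(n)\}+1 .$$

### 2.1 Illustrating the Idea in Ski Rental

A skier may buy skis for $g$, or keep renting at an unknown total cost $r\le g$. She decides to buy once she has paid $T$ in rent, where $g-T$ is exponential with mean $g$. Pretend that a negative $T$ is allowed, and means buying at once with a discount of $|T|$.

If she never buys, she pays $r$. If she does buy, memorylessness says that the rent she avoids has mean $g$, which is exactly the price of the skis. So she pays $r$ on average, as an offline skier would.

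For the same reason, a discount has mean $g$ whenever she receives one, so discounted skis are free on average. Her whole expected cost therefore comes from the event $T\ge0$, which has probability $1-1/e$. The threshold of Theorem 2 is $T$ conditioned on this event.

### 2.2 Proofs in the General Setting

Fix $\ell^n$, and write $r=\Sigma_n\ge0$ and $g=g(n)$. For every real $x$, including negative $x$, define
$$C(x)=\begin{cases}x+g,&x<r,\\ r,&x\ge r.\end{cases}$$

**Lemma 2 (Cost of one switch).** *For every $\theta\ge0$, we have $\mathrm{Reg}(\mathsf{SMART},\ell^n)\le C(\theta)+\mathbf 1\{\theta<r\}$.*

*Proof.* If $\theta\ge r$, then $\Sigma_t\le\theta$ for all $t$ by Lemma 1. The policy never switches, and its regret is $r$.

If $\theta<r$, then $\tau$ exists, and $\Sigma_\tau\le\Sigma_{\tau-1}+1\le\theta+1$. Let $M'=\inf_a\sum_{t>\tau}\ell_t(a)$. The policy loses $M_\tau+\Sigma_\tau$ through round $\tau$, and at most $M'+g$ afterwards. Since $M_\tau+M'\le M_n$, its regret is at most $\theta+1+g$. ∎

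*Proof of Theorem 1.* Apply Lemma 2, noting that $C(g)=r$ if $r\le g$ and $C(g)=2g$ otherwise. ∎

*Proof of Theorem 2.* By Lemma 2 it suffices to show that $\mathbb E\,C(\theta)=\frac e{e-1}\min\{r,g\}$. Both sides vanish if $g=0$, so assume $g>0$.

Let $T=g\ln W$, with $W$ uniform on $(0,e)$. The event $\{T\ge0\}=\{W\ge1\}$ has probability $(e-1)/e$. Given this event, $W$ has the law of $1+(e-1)U$, so $T$ has the law of $\theta$.

The variable $g-T=-g\ln(W/e)$ is exponential with mean $g$. By memorylessness, for any real $s$, so is $\min\{s,g\}-T$ given $T<s$. Hence
$$\mathbb E[\,T+g\mid T<s\,]=\min\{s,g\}.\tag{2}$$

Take $s=r$ in (2). Given $T<r$, the mean of $C(T)$ is $\min\{r,g\}$. If instead $T\ge r$, then $r<g$ and $C(T)=r=\min\{r,g\}$. Thus $\mathbb E\,C(T)=\min\{r,g\}$.

Take $s=0$ in (2). Given $T<0$, the mean of $C(T)=T+g$ is $0$. Therefore
$$\min\{r,g\}=\mathbb E\,C(T)=\frac1e\cdot0+\frac{e-1}{e}\cdot\mathbb E\,C(\theta).\qquad∎$$

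**Remark 1 (A purely multiplicative bound).** Suppose $g>0$, and put $u=\min\{r,g\}/g\in[0,1]$. The extra unit in Lemma 2 is paid with probability $(e^u-1)/(e-1)$, which is at most $u$ by convexity. So the same proof gives the slightly stronger bound
$$\mathbb E_\theta\,\mathrm{Reg}(\mathsf{SMART},\ell^n)\le\Big(\frac e{e-1}+\frac1g\Big)\min\{r,g\},$$
which has the form required by Definition 1.

## 3 Instance Optimality: Converse via Reflection

We return to binary prediction. Let $y_1,y_2,\dots$ be independent fair bits, and let $S_t=\sum_{i\le t}(2y_i-1)$. The regret of Cover's policy is $f_n=\frac12\mathbb E|S_n|$ on every sequence [4]. Let $Z$ be standard normal, and let $Q(x)=\mathbb P(Z>x)$.

**Theorem 3 (Lower bound [1]).** *If for each $n$ some binary predictor has competitive ratio $\gamma_n$, then*
$$\liminf_{n\to\infty}\gamma_n\ge\Big(1-e^{-1/\pi}+2Q\big(\sqrt{2/\pi}\big)\Big)^{-1}=1.4335\ldots$$

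*Proof.* The best constant prediction loses $M_t=(t-|S_t|)/2$. Every predictor loses $n/2$ on average over fair bits, so its expected regret is $f_n$.

Next consider the increment (1). If $S_{t-1}\ne0$, then FTL errs exactly when $M_t$ grows, and the increment is $0$. If $S_{t-1}=0$, the increment is $1/2$. Thus the regret of FTL is $(1+N)/2$, where $N$ counts the zeros among $S_1,\dots,S_{n-1}$. Averaging Definition 1 gives
$$2f_n\le\gamma_n\,\mathbb E\min\{1+N,\,2f_n\}.\tag{3}$$

We claim that $|S_n|$ stochastically dominates $N$. Let $H_k$ be the first time the walk reaches $k\ge1$. It is a sum of $k$ independent copies of $H_1$. An excursion from zero consists of one step followed by a first passage across distance one, so the $k$th return time has the law of $k+H_k$. By the reflection principle,
$$\mathbb P(N\ge k)\le\mathbb P(H_k\le n)=\mathbb P(S_n\ge k)+\mathbb P(S_n>k)\le\mathbb P(|S_n|\ge k).$$
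This proves the claim, and (3) yields
$$2f_n\le\gamma_n\big(1+\mathbb E\min\{|S_n|,\,2f_n\}\big).$$

Divide by $\sqrt n$. The variables $S_n/\sqrt n$ converge in law to $Z$, and they are uniformly integrable because their second moments equal $1$. Hence $2f_n/\sqrt n\to\mu:=\mathbb E|Z|=\sqrt{2/\pi}$, and
$$\liminf_{n\to\infty}\gamma_n\ge\frac{\mu}{\mathbb E\min\{|Z|,\mu\}}.$$
Finally, $|Z|$ has density $\mu e^{-z^2/2}$ on $[0,\infty)$, so
$$\frac{\mathbb E\min\{|Z|,\mu\}}{\mu}=\int_0^\mu ze^{-z^2/2}\,dz+2Q(\mu)=1-e^{-1/\pi}+2Q(\mu).\qquad∎$$

## 4 Conclusion

The guarantee for SMART rests on three facts. The regret of FTL rises in steps of at most one, regret is subadditive across a restart, and the exponential law is memoryless. The factor $e/(e-1)$ is the cost of excluding negative thresholds from a rule whose ratio would otherwise be $1$. The gap between $1.43$ and $1.58$, left open in [1], is not addressed here.
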